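# Off-the-grid Recovery of Quadratically Many Time and Frequency Shifts with Multiple Measurement Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A known waveform is reflected by $s$ moving targets, and each of $R$ antennas records $L$ samples of the echo. Existing guarantees for recovering the continuous time-frequency shifts require $s\lesssim L$ and a separation of several resolution cells, however large $R$ is. We show that neither restriction is needed under independent fading. For a band-limited Gaussian waveform, the covariance of the samples stably determines the low-pass image of any fixed scene occupying $L^2/\mathrm{polylog}\,L$ cells. A convex program recovers Rayleigh-regular scenes of this size exactly from the covariance, however close their targets are. For $s\gtrsim L\log L$ we also determine the number of antennas. Up to logarithmic factors,
$$R\asymp (s/L+\sigma^2)^2\,(L\Delta)^{-(4k-2)}$$
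antennas suffice to resolve clusters of $k$ targets at spacing $\Delta\le 1/L$, where $\sigma^2$ is the noise variance. No waveform and no estimator can do with fewer.

## 1. Introduction

Super-resolution extracts continuous parameters from band-limited data [3]. In radar and wireless channel estimation, these parameters are the delays and Doppler shifts in
$$y_i(t)=\sum_{j=1}^s b_{ji}\,x(t-\bar\tau_j)\,\mathrm e^{\mathrm i2\pi\bar\nu_jt},\qquad i=1,\dots,R,$$
where $x$ is the probing signal and $i$ indexes the antennas. Sampling gives multiple measurement vectors (MMVs) of length $L=2N+1$.

Safari, Daei and Haddadi [1] asked how far MMVs reduce the number of samples and relax the minimum separation. They proved exact recovery by atomic norm minimization for $s\lesssim L/\log^2L$ targets separated by $2.38/N$. In their theorem $R$ affects only logarithmic factors, and the gain in resolution is observed numerically.

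We show that both gains are polynomial in $R$, and we find the exponents. Up to logarithms, a large array can locate
$$s\asymp\min\{L\sqrt R,\ L^2\}$$
targets, and it resolves $k$-fold clusters down to a spacing of order $R^{-1/(4k-2)}$. When $s>L$ the attenuation factors $b_{ji}$ cannot be recovered, even if the shifts are known. We therefore estimate the shifts and their powers from the covariance of the MMVs.

### 1.1. Related Works and Key Differences

Heckel et al. [2] introduced the sampled model and treated one antenna, with $s\lesssim L/\log^3L$. On a grid, the restricted isometry property of Gabor matrices [4] also gives a number of targets nearly linear in $L$.

The idea that a covariance can identify about $L^2$ uncorrelated sources is due to earlier work, notably Pal and Vaidyanathan [5]. The closest guarantees are those of Fengler et al. [6] and Jaensch and Jung [7]. The scaling $R\gtrsim(s/L)^2$ appears in [6] for a constrained likelihood estimator. These guarantees concern a finite dictionary with independently drawn columns. Our dictionary is continuous, and fewer than $L$ random numbers generate all of it.

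Oktay, Pfander and Zheltov [8, 9] recover overspread scattering functions from the covariance of the echo of an infinite impulse train. They invert a finite Gabor system by means of its ambiguity function. This inversion is not available from $L$ samples of off-grid targets. At lag $d$, the covariance gives only $L-|d|$ equations for at least $L-2$ Fourier coefficients of the scene.

For direct Fourier data, Morgenshtern and Candès [10] showed that positivity allows Rayleigh regularity to replace separation. We use their notion of regularity and their device of multiplying polynomials. The amplification factor $(L\Delta)^{-(2k-2)}$ is known for one-dimensional Fourier data [11, 12]. Our task is to obtain data of that quality from the radar covariance.

The main new tool is a variant of Gross's golfing scheme [13]. Golfing uses a fresh batch of independent measurements in each round, and we have no such batches. We instead write the waveform as a sum of independent Gaussian vectors. Each error term involves at most four of them and is corrected separately, using summands that its own history has not touched.

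### 1.2. Notations

We write $e(t)=\mathrm e^{\mathrm i2\pi t}$ and $r=(\tau,\nu)\in\mathbb T^2=[0,1)^2$. Distances are wrap-around distances in the maximum norm. The *cells* are the $L^2$ closed grid squares of side $1/L$.

For $\lambda=(m,d)\in\mathbb Z^2$, put $e_\lambda(r)=e(d\nu-m\tau)$ and $|\lambda|=\max(|m|,|d|)$. A *polynomial* is a finite sum $F=\sum\hat F(\lambda)e_\lambda$, and its degree is the largest $|\lambda|$ that occurs. The grid $\mathcal Z$ has spacing $1/(20L)$. By Bernstein's inequality, $\|F\|_\infty\le2\max_{\mathcal Z}|F|$ when $\deg F<L$.

For a measure $\mu$, $\|\mu\|$ is its total variation, $\hat\mu(\lambda)=\int e_\lambda\,d\mu$, and $\|\hat\mu\|_2^2=\sum_{|\lambda|<L}|\hat\mu(\lambda)|^2$. For matrices, $\langle A,A'\rangle=\mathrm{tr}(A^{\rm H}A')$. The positive constants $c,C$ are absolute and may change from line to line, while $c_k,C_k$ may depend on $k$. Throughout, $L$ exceeds a large absolute constant.

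## 2. System Model and Recovery via Convex Optimization

Let $x\in\mathbb C^L$ have discrete Fourier transform $\hat x$ and energy $\rho=\|x\|_2^2$. As in [1, 2], a target at $r\in\mathbb T^2$ returns the vector
$$g(r)_p=\frac{e(p\nu)}L\sum_{h=-N}^N\hat x_h\,e\big(h(p/L-\tau)\big),\qquad |p|\le N .$$
For every $x$,
$$\|g(r)\|_2^2=\rho,\qquad \int_{\mathbb T^2}g(r)g(r)^{\rm H}\,dr=\frac\rho L I. \tag{1}$$

Antenna $i$ observes $y_i=\sum_jb_{ji}g(r_j)+\varepsilon_i$. The variables $b_{ji}\sim\mathcal{CN}(0,p_j)$ and $\varepsilon_i\sim\mathcal{CN}(0,\sigma^2I)$ are independent of each other and of $x$, and $\sigma\ge0$ is known. The *scene* is $\mu=\sum_jp_j\delta_{r_j}$. Given $x$, the $y_i$ are independent with covariance $\Sigma(\mu)+\sigma^2I$, where
$$\Sigma(\mu)=\int g(r)g(r)^{\rm H}\,d\mu(r).$$

Our probing signal is complex Gaussian noise on half of the band. Let $\mathcal K=\{h:|h|\le N/2\}$ and $B=|\mathcal K|\in\{N,N+1\}$, and let $\xi\in\mathbb C^{\mathcal K}$ be standard complex Gaussian. Set $\hat x_h=\sqrt{L/B}\,\xi_h$ on $\mathcal K$ and $\hat x_h=0$ elsewhere. Then $\mathbb E\rho=1$. Delays and Doppler shifts range over the whole torus.

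With $\widehat\Sigma=R^{-1}\sum_iy_iy_i^{\rm H}$, consider the convex program
$$\min_{\mu'\ge0}\ \big\|\Sigma(\mu')+\sigma^2I-\widehat\Sigma\big\|_F . \tag{2}$$

We measure errors through the *low-pass image*
$$I_\mu(z)=\int K(z-r)\,d\mu(r),\qquad K=\frac1{(2n+1)^2}\sum_{|\lambda|\le n}e_\lambda,\quad n=\lfloor0.8N\rfloor .$$
It carries the same information as the order $L^2$ Fourier coefficients $\hat\mu(\lambda)$, $|\lambda|\le n$. A single target of power $p$ has an image of height $p$.

Following [10], a set is *$k$-regular* if it is a union of $k$ classes, each with minimum separation at least $\Delta_k=2.38\,k/N$. Points of different classes may be arbitrarily close. The case $k=1$ is the separation condition of [1, 2].

## 3. Main Result

Below, $C_0$ is a sufficiently large absolute constant and $M$ is an integer.

**Theorem 1 (recovery from the covariance).** *Let $M\ge\log L$ and $1\le s\le L^2/M^{C_0}$.*

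*(a) Fix any union $U$ of $s$ cells. With probability at least $1-\mathrm e^{-M}$, all nonnegative measures $\mu$ on $U$ and $\mu'$ on $\mathbb T^2$ satisfy*
$$\|I_{\mu'}-I_\mu\|_\infty\le M^C\|\Sigma(\mu')-\Sigma(\mu)\|_F+\mathrm e^{-M}\|\mu\| .$$

*(b) Fix a $k$-regular set $S$ of $s$ points, and suppose $M\ge k^2\log L$. With probability at least $1-\mathrm e^{-M}$, every nonnegative $\mu$ on $S$ is the only nonnegative measure on $\mathbb T^2$ with covariance $\Sigma(\mu)$.*

*Proof.* See Appendix 5.3.

**Remark (no separation).** Part (a) covers any $s$ points with any powers, and also diffuse scatterers. Any minimizer of (2) satisfies
$$\|\Sigma(\mu')-\Sigma(\mu)\|_F\le2\|\widehat\Sigma-\Sigma(\mu)-\sigma^2I\|_F=O_{\mathbb P}(R^{-1/2}).$$
Part (b) says that (2) is exact when it is given the true covariance.

**Remark (random scenes).** Place $s\le L^2/\log^CL$ targets independently and uniformly, and let $k=\lceil\log L\rceil$. Some target has $k$ others within distance $\Delta_k$ with probability at most $s(4s\Delta_k^2)^k/k!=o(1)$. Otherwise greedy colouring shows that the scene is $k$-regular. So almost all such scenes are recovered exactly.

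**Theorem 2 (finitely many antennas).** *Let $M\ge\log(LR)$. Fix a scene with arbitrary positions and powers $p_j\ge1$. Let $P$ be its total power and $p_*$ the largest power contained in one cell. Suppose that*
$$p_*P\le\frac{L^2}{M^{C_0}}\qquad\text{and}\qquad\eta:=M^{C_0}\,\frac{p_*+P/L+\sigma^2}{\sqrt R}\le1 .$$
*There is a randomized estimator $\hat I$, not depending on the scene, such that $\max_{\mathcal Z}|\hat I-I_\mu|\le\eta$ with probability at least $1-\mathrm e^{-M}$.*

*Proof.* See Appendix 5.4.

For $0<\Delta\le1/L$, let $\mathcal S(s,k,\Delta)$ be the class of $k$-regular scenes with at most $s$ targets, mutual distances at least $\Delta$, and powers in $[1,4^k]$. Put
$$R_*=(s/L+\sigma^2)^2\,(L\Delta)^{-(4k-2)} .$$

**Theorem 3 (the number of antennas).** *Let $M=\lceil\log(LR)\rceil$.*

*(a) Suppose $L\le s\le c_kL^2/M^C$ and $R\ge C_kM^CR_*$. There is an estimator such that, for each scene in $\mathcal S(s,k,\Delta)$ and with probability at least $1-\mathrm e^{-M}$, the estimated and true targets are matched one to one with error at most*
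$$\frac{C_kM^C\,(s/L+\sigma^2)}{L\sqrt R\,(L\Delta)^{2k-2}}\le\frac\Delta4 .$$

*(b) Suppose $CL\log L\le s\le cL^2/k^2$ and $R\le c_kR_*$. Take any probing signal with $\mathbb E\|x\|_2^2\le1$, deterministic or random, and any estimator. For some scene in $\mathcal S(s,k,\Delta)$, the Hausdorff distance between the estimated and true supports is at least $\Delta/2$ with probability at least $1/4$.*

*Proof.* See Appendix 5.5.

**Remark (separated targets).** For $k=1$, the parameter $\Delta$ is simply the desired accuracy. In the common range of (a) and (b), the optimal location error is thus $(s/L+\sigma^2)/(L\sqrt R)$ up to logarithms. Only $O(L^2)$ separated targets fit on the torus, so the range of $s$ in (a) is also nearly the largest possible.

**Remark (scope).** The half-band waveform is a design choice that our proof uses, and we do not treat the white waveform of [1]. The powers of $M$ are large and not optimized. We claim no running time for the estimators of Theorems 2 and 3, and the last step of the latter is a nonconvex search. For few separated targets and no noise, [1] gives exact recovery at finite $R$, which our results do not replace.

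The upper bounds rest on dual polynomials
$$f_Q(r)=g(r)^{\rm H}Qg(r).$$
For Hermitian $Q$ we have $\int f_Q\,d\mu=\langle Q,\Sigma(\mu)\rangle$, so these are the functions whose integrals can be read from the covariance. The next proposition says that, up to a negligible error, every low-pass polynomial has such a majorant that touches it on a prescribed small set.

**Proposition 1.** *Let $\log L\le M\le L^{1/30}$, and let $C_1$ be a large absolute constant. Fix a polynomial $\chi$ of degree at most $N/(50M)$ with $0\le\chi\le1$ and $\int\chi\le M^{-C_1}$. Fix a real polynomial $\varphi$ of degree at most $0.8N$. With probability at least $1-\mathrm e^{-M^2}$, there are a Hermitian $Q$ and a polynomial $\psi\ge0$ of degree at most $0.9N$ such that*
$$\|Q\|_F\le M^CL\|\varphi\|_2,\qquad\|\psi\|_\infty\le M^C\|\varphi\|_2,\qquad\|f_Q-\varphi-(1-\chi)\psi\|_\infty\le M^{-M/2}\|\varphi\|_2 .$$

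## 4. Conclusion

Under independent fading, MMVs raise the number of identifiable time-frequency shifts from nearly linear to nearly quadratic in the number of samples. They also remove the minimum separation. When targets outnumber samples, the cost in antennas is $R_*$ up to logarithms. Guarantees that hold for all supports at once, and the full-band waveform, remain open.

## 5. Appendix

### 5.1. One correction step

Put $t=4M$, $J=M^2$ and $\Gamma=M^5$. Write
$$\xi=t^{-1/2}\big(\xi^{(1)}+\dots+\xi^{(t)}\big),$$
where the *pieces* $\xi^{(i)}$ are independent standard complex Gaussian vectors.

We use the following consequence of hypercontractivity [15, Ch. 6]. A polynomial $Z$ of degree at most four in independent Gaussian variables satisfies
$$\mathbb P\big(|Z|>a\,(\mathbb E|Z|^2)^{1/2}\big)\le C\mathrm e^{-c\sqrt a}. \tag{3}$$
Call an event *overwhelming* if it fails with probability at most $C\exp(-cM^{5/2})$. Any $\exp(O(M\log M))$ such events hold together with probability at least $1-\mathrm e^{-M^2}$. Since $L\le \mathrm e^M$, this covers all union bounds in Sections 5.1 and 5.2.

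**Lemma 1.** *Let $u,v$ be two distinct pieces. Let $F$ be a polynomial of degree at most $0.85N$ that depends only on the other pieces. There are a matrix $Q_F$ and, for each ordered pair $(u',v')$ of pieces, polynomials $a_{u'v'}$ and $b_{u'v'}$ of degree at most $\deg F+2J$. These polynomials depend only on $F,u,v,u',v'$. With overwhelming probability:*

1. *$\|Q_F\|_F\le M^CL\|F\|_2$, and $\big\|f_{Q_F}-F-\sum(a_{u'v'}+b_{u'v'})\big\|_\infty\le\mathrm e^{-cM^2}\|F\|_2$.*
2. *$\sum\|\hat b_{u'v'}\|_p\le\|\hat F\|_p/(2M)$ for $p=2$ and $p=\infty$.*
3. *$\|a_{u'v'}\|_\infty\le M^C\|F\|_2$. Also, for a measure $\mu$ fixed in advance, $|\int a_{u'v'}\,d\mu|\le M^C\|\hat F\|_\infty\|\hat\mu\|_2$.*

#### 5.1.1. Ambiguity functions

Define
$$A_{uv}(m,d)=\sum_h\bar u_hv_{h+m}\,e(hd/L),\qquad D(d)=\sum_{h\in\mathcal K}e(hd/L).$$
The first sum has $B-|m|$ terms. For pieces $u',v'$, let $A^\circ_{u'v'}=A_{u'v'}-\mathbf 1_{u'=v'}\mathbf 1_{m=0}D(d)$. Then
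$$A_{\xi\xi}=\mathbf 1_{m=0}D(d)+t^{-1}\sum_{u',v'}A^\circ_{u'v'} . \tag{4}$$
With overwhelming probability, $1/2\le\rho\le2$, all entries of all pieces have modulus at most $\Gamma$, and all $|A^\circ_{u'v'}|\le\Gamma\sqrt L$. The last bound follows from (3), because the variance is at most $B$.

Expanding $g(r)$ gives
$$f_Q=\frac1{LB}\sum_{m,d}A_{\xi\xi}(m,d)\,e_{m,d}\sum_{q:\,|q|,|q-d|\le N}Q_{q-d,q}\,e(mq/L). \tag{5}$$

To neutralize the restriction on $q$, we use the window
$$W(q)=\frac{4^J}{\binom{2J}J}\cos^{2J}\frac{\pi q}L=\sum_{|j|\le J}w_j\,e(jq/L),\qquad w_j=\binom{2J}{J+j}\Big/\binom{2J}J .$$
Here $w_0=1$, and $0\le w_j\le J/(J+1)$ for $j\ne0$. Also $W\le2J+1$ everywhere, and $W(q)\le\mathrm e^{-cJ}$ for $0.15N\le|q|\le N$.

For an array $G$ supported in $|m|,|d|\le0.85N$, define
$$Q_{q-d,q}=B\,W(q)\sum_mG(m,d)\,e(-mq/L).$$
Then $\|Q\|_F\le CJL^{3/2}\|G\|_2$. Extending the inner sum in (5) to all $|q|\le N$ adds only terms with $|q|\ge0.15N$. So, up to a uniform error $L^C\mathrm e^{-cJ}\|G\|_2$, the polynomial $f_Q$ equals
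$$f^\sharp=\sum_{m',d}A_{\xi\xi}(m',d)\,e_{m',d}\sum_mw_{m'-m}\,G(m,d). \tag{6}$$
No aliasing occurs here. Indeed $A_{\xi\xi}(m',d)=0$ for $|m'|>N$, so $|m'-m|+J<L$. This is where the half band is used.

#### 5.1.2. Choice of coefficients

Let $\mathcal D=\{d:|D(d)|\ge M^{10}\sqrt L\}$. Write $F=F'+F''$, where $F''$ consists of the modes $(0,d)$ with $d\in\mathcal D$. Put
$$\gamma(m,d)=t\,\hat F'(m,d)\,\overline{A_{uv}(m,d)}\,/\,(B-|m|),$$
and note that $B-|m|\ge0.15N$. Define $G$ as follows.

- For $d\notin\mathcal D$, set $G(m,d)=\gamma(m,d)$.
- For $d\in\mathcal D$, set $G(m,d)=\gamma(m,d)/(1-w_m^2)$ when $m\neq0$, and $G(0,d)=\hat F(0,d)/D(d)-\sum_{m\ne0}w_mG(m,d)$.

Let $Q_F$ be the associated matrix. Since $\|G\|_2\le M^C\|F\|_2/\sqrt L$, assertion 1 follows once we show that $f^\sharp=F+\sum(a_{u'v'}+b_{u'v'})$.

By construction,
$$\sum_mw_{m'-m}G(m,d)=\sum_m\kappa_d(m',m)\,\gamma(m,d)+\mathbf 1_{\mathcal D}(d)\,w_{m'}\frac{\hat F(0,d)}{D(d)} .$$
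For $d\notin\mathcal D$, $\kappa_d(m',m)=w_{m'-m}$. For $d\in\mathcal D$ and $m\neq0$,
$$\kappa_d(m',m)=\frac{w_{m'-m}-w_{m'}w_m}{1-w_m^2}.$$
On the modes of $F'$ we have $\kappa_d(m,m)=1$ and $|\kappa_d|\le J+1$, and $\kappa_d$ vanishes for $|m'-m|>2J$. Moreover, $\kappa_d(0,m)=0$ for $d\in\mathcal D$.

Substituting (4) into (6) yields
$$f^\sharp=F''+a^0+\sum_{u',v'}\Big(b^0_{u'v'}+\sum_{|j|\le2J}T_{u'v'j}\Big),$$
where
$$a^0=\sum_{d\notin\mathcal D}\sum_mD(d)\,w_m\gamma(m,d)\,e_{0,d},\qquad b^0_{u'v'}=\frac1t\sum_{d\in\mathcal D}\sum_{m'}\frac{A^\circ_{u'v'}(m',d)}{D(d)}\,w_{m'}\hat F(0,d)\,e_{m',d},$$
$$T_{u'v'j}=\sum_{m,d}\frac{\kappa_d(m+j,m)\hat F'(m,d)}{B-|m|}\,e_{m+j,d}\sum_{h,l}X_{hlm}\,e\big((h-l)d/L\big),$$
$$X_{hlm}=\big(\bar u'_hv'_{h+m+j}-\mathbf 1_{u'=v'}\mathbf 1_{m+j=0}\big)\,u_l\bar v_{l+m}.$$

We distribute these terms as follows.

- Put $a^0$ into $a_{uv}$, and put $b^0_{u'v'}$ into $b_{u'v'}$.
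- If $u',v'\notin\{u,v\}$, put all of $T_{u'v'j}$ into $a_{u'v'}$.
- Otherwise, put the terms with $h-l\notin\{0,-j\}$ into $a_{u'v'}$. Put the terms with $h-l\in\{0,-j\}$ into $b_{u'v'}$, with $X_{hlm}$ replaced by $X_{hlm}-\mathbb EX_{hlm}$.

By phase invariance, $\mathbb EX_{hlm}=0$ unless $(u',v')=(u,v)$, $j=0$ and $h=l$, in which case it equals $1$. The subtracted means therefore add up to $F'$. This proves the decomposition, and with it assertion 1.

#### 5.1.3. Bounding the terms $b_{u'v'}$

The definition of $\mathcal D$ gives
$$\sum_{u',v'}\|\hat b^0_{u'v'}\|_p\le t(2J+1)\Gamma M^{-10}\|\hat F\|_p\le12M^{-2}\|\hat F\|_p .$$

Now fix $m$, $j$ and $h-l$. In the sum $\sum_l(X_{hlm}-\mathbb EX_{hlm})$, each term is independent of all but $O(1)$ others, so the variance is $O(L)$. By (3), all these sums are at most $\Gamma\sqrt L$ with overwhelming probability. Their total contribution to $\sum\|\hat b_{u'v'}\|_p$ is at most
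$$Ct^2J^2\Gamma L^{-1/2}\|\hat F\|_p=O(M^{-4})\|\hat F\|_p .$$
This proves assertion 2.

#### 5.1.4. Bounding the terms $a_{u'v'}$

Condition on all pieces other than $u,v$, and assume that they obey the bounds of Section 5.1.1. This fixes $F$. Let $\Lambda$ be evaluation at a point or integration against $\mu$. For fixed $u',v',j$, put
$$\theta(m,d)=\kappa_d(m+j,m)\,\hat F'(m,d)\,\Lambda(e_{m+j,d})\,/\,(B-|m|).$$
In the first case $\|\theta\|_2\le CJ\|F\|_2/L$. In the second, $\|\theta\|_2\le CJ\|\hat F\|_\infty\|\hat\mu\|_2/L$.

Let $Z$ be the value of $\Lambda$ on the part of $T_{u'v'j}$ assigned to $a_{u'v'}$. We claim that, conditionally,
$$\mathbb E|Z|^2\le C\Gamma^2L^2\|\theta\|_2^2 . \tag{7}$$

Suppose first that $u',v'\notin\{u,v\}$. Then
$$Z=\sum_{m,l}u_l\bar v_{l+m}\sum_d\theta(m,d)\,A^\circ_{u'v'}(m+j,d)\,e(-ld/L).$$
The products $u_l\bar v_{l+m}$ are orthonormal. Parseval's identity in $l$ and the bound $|A^\circ_{u'v'}|\le\Gamma\sqrt L$ give (7). The same computation handles $a^0$, with an extra power of $M$, because $|D(d)|<M^{10}\sqrt L$ outside $\mathcal D$.

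In the remaining case,
$$Z=\sum_{m}\ \sum_{h-l\notin\{0,-j\}}\tilde\theta(m,h-l)\,X_{hlm},\qquad\tilde\theta(m,q)=\sum_d\theta(m,d)\,e(qd/L).$$
For these indices, no entry of $u$ or $v$ occurs in $X_{hlm}$ both with and without conjugation, with one exception. That exception is the centred factor $|u'_h|^2-1$, whose entry then occurs nowhere else in $X_{hlm}$.

Thus $X_{hlm}$ is a scalar of modulus at most $\Gamma$ times a product of complex Hermite polynomials in the entries of $u,v$. Distinct products are orthogonal, their second moments are bounded, and each arises from at most four triples $(h,l,m)$. Hence
$$\mathbb E|Z|^2\le C\Gamma^2\sum_{h,l,m}|\tilde\theta(m,h-l)|^2\le C\Gamma^2BL\|\theta\|_2^2,$$
which is (7).

Apply (3) conditionally, sum over $j$, and take a union bound over $\mathcal Z$. This proves assertion 3. ∎

### 5.2. Proof of Proposition 1

Build a tree of depth $M$ whose root carries $F=\varphi$. At a node of depth less than $M$ carrying $F$, let $u,v$ be the first two pieces not used along the path to that node. Apply Lemma 1, and create one child for each pair $(u',v')$, carrying
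$$F_{u'v'}=-\chi\,a_{u'v'}-b_{u'v'} .$$
The edge to this child uses the pieces $u,v,u',v'$.

Each edge uses at most four pieces and $t=4M$, so two unused pieces always exist. The polynomial at a node depends only on the pieces used along its path. Its degree is at most $0.8N+M(2J+N/(50M))\le0.85N$. So Lemma 1 applies at every node, and there are $\exp(O(M\log M))$ nodes.

We have $\|\chi\|_2\le M^{-C_1/2}$. For $C_1$ large, assertions 2 and 3 give
$$\sum_{u',v'}\|F_{u'v'}\|_2\le\Big(t^2M^C\|\chi\|_2+\frac1{2M}\Big)\|F\|_2\le\frac{\|F\|_2}M .$$
Hence the $L^2$ norms at depth $i$ add up to at most $M^{-i}\|\varphi\|_2$.

Up to the error in assertion 1,
$$f_{Q_F}=F-\sum_{u',v'}F_{u'v'}+(1-\chi)\sum_{u',v'}a_{u'v'} .$$
Summing over all internal nodes telescopes. The polynomials at the leaves have total supremum norm at most $LM^{-M}\|\varphi\|_2$. Taking real parts, we obtain a Hermitian $Q_\varphi$ and a real polynomial $\psi_\varphi$ with
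$$\|Q_\varphi\|_F\le M^CL\|\varphi\|_2,\quad\|\psi_\varphi\|_\infty\le M^C\|\varphi\|_2,\quad\|f_{Q_\varphi}-\varphi-(1-\chi)\psi_\varphi\|_\infty\le2LM^{-M}\|\varphi\|_2 . \tag{8}$$

It remains to make the multiplier nonnegative. Apply (8) with $\chi$ in place of $\varphi$. For $C_1$ large, $\|\psi_\chi\|_\infty\le1/2$. The matrix $Q_*=I/\rho-Q_\chi$ satisfies $\|Q_*\|_F\le2L$, and
$$f_{Q_*}=(1-\chi)(1-\psi_\chi)$$
up to a uniform error $2LM^{-M}$. With $H=\|\psi_\varphi\|_\infty$, the choices
$$Q=Q_\varphi+2HQ_*,\qquad\psi=\psi_\varphi+2H(1-\psi_\chi)\ge0$$
have the required properties. Their existence is a property of $\xi$ alone. ∎

We also need the case $\chi=0$. Then $Q_\varphi$ depends only on $\varphi$ and the pieces. By assertion 2, the norms $\|\hat F\|_\infty$ contract along the tree as well. So assertion 3 gives, for each fixed $\mu$ and with probability at least $1-\mathrm e^{-M^2}$,
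$$\Big|\int(f_{Q_\varphi}-\varphi)\,d\mu\Big|\le M^C\|\hat\varphi\|_\infty\|\hat\mu\|_2+M^{-M/2}\|\varphi\|_2\|\mu\| . \tag{9}$$

### 5.3. Proof of Theorem 1

#### 5.3.1. The cutoff

We take $\chi$ to be a subspace spectrum as in MUSIC [14]. Let $n_1=\lfloor N/(50M)\rfloor$, and consider the unit vectors $\mathbf a(r)=n_1^{-1}(e_{m,d}(r))_{0\le m,d<n_1}$.

Let $V$ be spanned by the Taylor coefficients of $\mathbf a$ of order less than $J$ at the centres of the cells of $U$. In part (b), take $U$ to be at most $s$ cells covering $S$, and add the vectors $\mathbf a(r)$, $r\in S$, to $V$. Put
$$\chi(r)=\|\Pi_V\mathbf a(r)\|_2^2,$$
where $\Pi_V$ is the orthogonal projection onto $V$.

Then $0\le\chi\le1$, $\deg\chi<n_1$, and $\int\chi=\dim V/n_1^2\le CM^6s/L^2$. So Proposition 1 applies when $C_0$ is large. Within a cell the phases of $\mathbf a$ differ by at most $1$ from those at the centre. Taylor's theorem therefore gives
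$$1-\chi\le(1/J!)^2\le\mathrm e^{-M^2}\quad\text{on }U. \tag{10}$$
In part (b), $\chi=1$ on $S$.

Write $\omega=\mu'-\mu$, and let $E=f_Q-\varphi-(1-\chi)\psi$ be the error in Proposition 1. Since $(1-\chi)\psi\ge0$ and $\mu'\ge0$,
$$\int\varphi\,d\omega\le\langle Q,\Sigma(\omega)\rangle+\int(1-\chi)\psi\,d\mu+\Big|\int E\,d\omega\Big| . \tag{11}$$

#### 5.3.2. Part (a)

Use (11) with $\varphi=\pm K(z-\cdot)$ for each $z\in\mathcal Z$. Here $\|\varphi\|_2\le C/L$, so $\|Q\|_F\le M^C$. Taking traces and using (1) gives $\|\mu'\|\le\|\mu\|+2\sqrt L\,\|\Sigma(\omega)\|_F$. Together with (10), this shows that the right side of (11) is at most
$$M^C\|\Sigma(\omega)\|_F+\tfrac12\mathrm e^{-M}\|\mu\|.$$
Passing from $\mathcal Z$ to $\mathbb T^2$ costs a factor of two. ∎

#### 5.3.3. Two deterministic lemmas

**Lemma 2.** *Let $k\le N/100$, let $S$ be $k$-regular with classes $S_1,\dots,S_k$, and let $z\in\mathbb T^2$. There is a polynomial $\ell$ of degree at most $0.36N$ that vanishes on $S$ and satisfies*
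$$\|\ell\|_\infty\le C^k,\qquad\|\ell\|_2\le C^k/L,\qquad|\ell(z)|\ge c^k\prod_{i=1}^k\min\{1,\mathrm{dist}(z,S_i)/\Delta_k\}.$$

*Proof.* Put $\varrho=0.32N/k$, so that $\varrho\Delta_k>0.76$. For $\Delta_k$-separated points $r_j$, the multivariate Ingham inequality [16, Ch. 8] states that
$$\sum_{|\lambda|\le\varrho}\Big|\sum_j\alpha_je_\lambda(r_j)\Big|^2\ge c\Delta_k^{-2}\sum_j|\alpha_j|^2 . \tag{12}$$

We recall the proof, since the constants matter. Let $G_0=\cos(\pi\tau/\Delta_k)\cos(\pi\nu/\Delta_k)$ on $[-\Delta_k/2,\Delta_k/2]^2$, and $G_0=0$ elsewhere. The function $H_0=(4\pi^2\varrho^2+\nabla^2)(G_0*G_0)$ vanishes at distance $\Delta_k$ or more from the origin, and $H_0(0)=\pi^2(\varrho^2\Delta_k^2-1/2)>c$. Its Fourier coefficients are at most $C\Delta_k^2$, and they are nonpositive for $|\lambda|>\varrho$. Expanding $\sum\alpha_i\bar\alpha_jH_0(r_i-r_j)$ gives (12).

At most four points of $S_i$ lie at distance less than $\Delta_k$ from $z$. The remaining points, together with $z$, are $\Delta_k$-separated. By (12) and duality, some polynomial of degree at most $\varrho$ vanishes at the remaining points and equals $1$ at $z$. Its $L^2$ norm is at most $C\Delta_k$, so its supremum is at most $C$.

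For each excluded point $r'$, multiply this polynomial by $e(n'(\tau-\tau'))-1$ or $e(n'(\nu-\nu'))-1$, where $n'=\lfloor N/(100k)\rfloor$. Choose the coordinate in which $r'$ is farther from $z$. The factor then has modulus at least $c\,\mathrm{dist}(z,r')/\Delta_k$ at $z$. At most one excluded point is closer to $z$ than $\Delta_k/2$. Multiplying the resulting polynomials over the $k$ classes proves the lemma. ∎

**Lemma 3.** *Let $k\le N/100$, let $S$ be $k$-regular, and let $\omega$ be a real measure that is nonnegative outside $S$. Put $\beta=\max_{|\lambda|\le0.8N}|\hat\omega(\lambda)|$. Then, for every $\lambda\in\mathbb Z^2$,*
$$|\hat\omega(\lambda)|\le L^{Ck^2}(1+|\lambda|)^{4k}\beta .$$

*Proof.* For $z\in\mathbb T^2$, let $S_z$ be the set of points of $S$ at distance less than $1/L$ from $z$. It has at most $k$ elements. Lemma 2 gives a polynomial $\ell_z$ that vanishes on $S\setminus S_z$, with $\|\ell_z\|_\infty=1$ and $|\ell_z(z)|\ge L^{-Ck}$. The measure $\omega_z=|\ell_z|^2\omega$ is nonnegative outside $S_z$, and $|\hat\omega_z(\lambda)|\le L^2\beta$ for $|\lambda|\le k$.

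Define
$$P_1=\prod_{r'\in S_z}\big(e(\tau)-e(\tau')\big),\qquad P_2=\prod_{r'\in S_z}\big(e(\nu)-e(\nu')\big).$$
The measures $|P_1|^2\omega_z$ and $|P_2|^2\omega_z$ are nonnegative, with mass at most $4^kL^2\beta$.

Consider a Laurent polynomial in $\zeta$ with exponents in $[-q,q]$. A divided difference at a point of the unit circle preserves this range and multiplies the $\ell^1$ norm of the coefficients by at most $q$. Apply Newton's interpolation formula to $\zeta^{|S_z|-m}$, using each root of $P_1$ twice. This gives
$$e(-m\tau)=\alpha_1+|P_1|^2\gamma_1,\qquad\deg\alpha_1\le k,$$
where the coefficients of $\alpha_1$ and $\gamma_1$ have $\ell^1$ norm at most $(2|m|+2k)^{2k}$. In the same way, $e(d\nu)=\alpha_2+|P_2|^2\gamma_2$. Therefore
$$e_\lambda=\alpha_1\alpha_2+|P_1|^2\gamma_1\,e(d\nu)+|P_2|^2\alpha_1\gamma_2 .$$
Integrating against $\omega_z$ gives $|\hat\omega_z(\lambda)|\le L^{Ck}(1+|\lambda|)^{4k}\beta$ for all $\lambda$.

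Let $\Theta$ be the average of $|\ell_z|^2$ over a net of points $z$ with spacing $L^{-C'k}$. For $C'$ large, Bernstein's inequality gives $L^{-Ck}\le\Theta\le1$. The derivatives of $1/\Theta$ up to order $4k+3$ are thus at most $L^{Ck^2}$. So the Fourier coefficients of $1/\Theta$, weighted by $(1+|\lambda|)^{4k}$, have sum at most $L^{Ck^2}$. Finally, $\hat\omega(\lambda)$ is the average of $\int(e_\lambda/\Theta)\,d\omega_z$, and the claim follows. ∎

#### 5.3.4. Part (b)

The hypotheses give $k\le M\le N/100$. Apply Proposition 1 to $\pm\mathrm{Re}\,e_\lambda$ and $\pm\mathrm{Im}\,e_\lambda$ for all $|\lambda|\le0.8N$.

Suppose $\Sigma(\omega)=0$. The first two terms on the right of (11) vanish, and $E$ has degree less than $L$. By Lemma 3,
$$\beta\le CL^2M^{-M/2}\max_{|\lambda|<L}|\hat\omega(\lambda)|\le M^{-M/2}L^{Ck^2}\beta .$$
Since $M\ge k^2\log L$, the last factor in front of $\beta$ is less than one. Hence $\beta=0$, and Lemma 3 gives $\omega=0$. ∎

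### 5.4. Proof of Theorem 2

#### 5.4.1. Size of the fluctuations

Majorizing by the Fejér kernel of order $2L$ and applying Schur's test gives, for every function $\alpha$,
$$\sum_{|\lambda|<L}\Big|\int\alpha\,e_\lambda\,d\mu\Big|^2\le CL^2p_*\int|\alpha|^2\,d\mu . \tag{13}$$
In particular, $\|\hat\mu\|_2\le CL\sqrt{p_*P}$.

We have $\Sigma(\mu)=YY^{\rm H}$, where $Y$ has columns $\sqrt{p_j}\,g(r_j)$. Write $Y=\sum_h\xi_hY_h$ with deterministic matrices $Y_h$. Extending the sum to all $h$ modulo $L$ shows that $\sum Y_hY_h^{\rm H}\preceq(P/B)I$. By (13), $\|\sum Y_h^{\rm H}Y_h\|\le Cp_*$.

A matrix Gaussian series of size $d_1\times d_2$ has norm above $a$ with probability at most $C(d_1+d_2)\mathrm e^{-ca^2/v}$, where $v$ is the larger of these two norms [17]. Hence
$$\|\Sigma(\mu)\|\le CM^2(p_*+P/L)$$
with probability at least $1-\mathrm e^{-cM^2}$.

Split the antennas into two halves, with sample covariances $\widehat\Sigma_1$ and $\widehat\Sigma_2$. Condition on the waveform, and let $Q$ be Hermitian and independent of half $i$. Each centred form $y^{\rm H}Qy$ is a sum of independent centred exponential variables. Its weights have $\ell^2$ norm at most $\|\Sigma(\mu)+\sigma^2I\|\,\|Q\|_F$. By Bernstein's inequality for such sums, with probability at least $1-\mathrm e^{-cM^2}$,
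$$\Big|\langle Q,\widehat\Sigma_i-\sigma^2I\rangle-\int f_Q\,d\mu\Big|\le M^C\,\frac{p_*+P/L+\sigma^2}{\sqrt R}\,\|Q\|_F . \tag{14}$$

#### 5.4.2. Finding the occupied cells

Let $n_2=\lfloor N/(2J)\rfloor$ and
$$\Phi(r)=\Big(\frac{\sin\pi n_2\tau}{n_2\sin\pi\tau}\cdot\frac{\sin\pi n_2\nu}{n_2\sin\pi\nu}\Big)^{2J}.$$
This nonnegative polynomial has degree at most $N/2$. It is at least $1/2$ within distance $1/L$ of the origin, and at most $4^{-J}$ beyond distance $1/n_2$. Also $\|\hat\Phi\|_\infty\le n_2^{-2}$ and $\|\Phi\|_2\le n_2^{-1}$.

The receiver draws the pieces from their conditional law given $\xi$. For each cell centre $z$, it builds the matrix $Q_\varphi$ of (9) with $\varphi=\Phi(z-\cdot)$. This matrix has Frobenius norm at most $M^C$. By (9), (13) and (14), the statistic $\langle Q_\varphi,\widehat\Sigma_1-\sigma^2I\rangle$ differs from $\int\varphi\,d\mu$ by at most
$$M^C\Big(\frac{\sqrt{p_*P}}L+\frac{p_*+P/L+\sigma^2}{\sqrt R}\Big)+M^{-M/2}P .$$
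For $C_0$ large, this is at most $1/8$.

Let $\widehat U$ be the union of the cells whose statistic is at least $1/4$. Let $U^+$ be the union of the cells whose centres lie within $1/n_2$ of a target. Then
$$\mathrm{supp}\,\mu\subset\widehat U\subset U^+ .$$
The set $U^+$ is deterministic and has at most $CJ^2P$ cells.

#### 5.4.3. Estimating the image

For $z\in\mathcal Z$, let $\widetilde Q_z$ solve the convex program
$$\min_{Q=Q^{\rm H}}\|Q\|_F\quad\text{subject to}\quad|f_Q-K(z-\cdot)|\le M^{-M/2}\ \text{ on }\widehat U .$$
Apply Proposition 1 with the cutoff of Section 5.3.1 for $U^+$. By (10), it supplies a matrix of norm at most $M^C$ that meets the constraint on all of $U^+$. Hence $\|\widetilde Q_z\|_F\le M^C$.

Define $\hat I(z)=\langle\widetilde Q_z,\widehat\Sigma_2-\sigma^2I\rangle$. Its bias is at most $M^{-M/2}P\le R^{-1/2}$. The matrix $\widetilde Q_z$ does not depend on the second half of the antennas, so (14) applies. A union bound over the cells and over $\mathcal Z$ completes the proof. ∎

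### 5.5. Proof of Theorem 3

#### 5.5.1. Part (a)

In this class $p_*\le k4^k$ and $P\le4^ks$. So Theorem 2 applies with $\eta=C_kM^{C_0}(s/L+\sigma^2)/\sqrt R$.

Output any $\mu'\in\mathcal S(s,k,\Delta)$ with $\max_{\mathcal Z}|I_{\mu'}-\hat I|\le\eta$. The true scene qualifies, and $\omega=\mu'-\mu$ satisfies $\|I_\omega\|_\infty\le4\eta$. Let $S$ and $S'$ be the supports of $\mu$ and $\mu'$.

Fix $r_j\in S$. Lemma 2 with $z=r_j$ gives $\ell$ vanishing on $S'$ and $\tilde\ell$ vanishing on $S\setminus\{r_j\}$. The product $\ell\tilde\ell$ has degree at most $n$, so it is reproduced by the kernel $(2n+1)^2K$. Therefore
$$p_j|\ell(r_j)\tilde\ell(r_j)|=\Big|\int\ell\tilde\ell\,d\omega\Big|\le(2n+1)^2\|\ell\|_2\|\tilde\ell\|_2\|I_\omega\|_\infty\le C_k\eta .$$

The other points in the class of $r_j$ are at distance at least $\Delta_k$ from it. Hence $|\tilde\ell(r_j)|\ge c_k(L\Delta)^{k-1}$. At most one point of $S'$ is closer to $r_j$ than $\Delta/2$. Hence
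$$|\ell(r_j)|\ge c_k(L\Delta)^{k-1}\min\{1,L\,\mathrm{dist}(r_j,S')\}.$$
Combining the three bounds gives
$$\min\{1,L\,\mathrm{dist}(r_j,S')\}\le C_k\eta\,(L\Delta)^{-(2k-2)} .$$

The assumption on $R$ makes the right side at most $L\Delta/4$. The same argument applies with $S$ and $S'$ exchanged. Both sets are $\Delta$-separated, so nearest neighbours define the required bijection. ∎

#### 5.5.2. Part (b)

We first construct a background scene whose covariance is large in every direction. Fix a waveform with $\rho=1$. Draw $s'=s-k$ independent uniform points. Keep a point if it is at distance at least $2\Delta_k$ from the origin and at least $\Delta_k$ from all earlier points. Give each kept point power one, and let $\Sigma_i$ be the covariance after $i$ draws.

Let $\Xi_i$ be the integral of $gg^{\rm H}$ over the excluded square around the origin, plus its integrals over the excluded squares around the first $i-1$ points. By (1), the conditional mean of $\Sigma_i-\Sigma_{i-1}$ is at least $I/L-\Xi_i$.

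Put $a=4\Delta_k^2$. The square around the origin contributes norm at most $4a$. The other terms are independent and positive semidefinite, with norm at most $a$ and mean $(a/L)I$. By the matrix Chernoff bound [17], their sum has norm at most $2s'a/L$, except with probability $L(\mathrm e/4)^{s'/L}$. Our hypotheses give $sa\le1/8$ and $s\ge 2L$, so on this event $\|\Xi_i\|\le1/(2L)$ for all $i$.

Each increment $X=\Sigma_i-\Sigma_{i-1}$ is a projection, so $\mathrm e^{-X}=I-(1-1/\mathrm e)X$. As long as $\|\Xi_i\|\le1/(2L)$, the Golden–Thompson inequality gives
$$\mathbb E\big[\mathrm{tr}\,\mathrm e^{-\Sigma_i}\mid\text{past}\big]\le(1-0.31/L)\,\mathrm{tr}\,\mathrm e^{-\Sigma_{i-1}} .$$
By Markov's inequality, $\Sigma_{s'}\succeq(s'/4L)I$ except with total probability $2L\mathrm e^{-cs/L}\le0.1$.

The law of the background does not depend on $x$, and $\rho\le10$ with probability at least $0.9$. By scaling and Fubini's theorem, there is a fixed background $\mu_0$ such that, with probability at least $0.8$ over $x$,
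$$\rho\le10\qquad\text{and}\qquad\Sigma(\mu_0)\succeq\frac{\rho s}{8L}I .$$

Now place weight $\binom{2k-1}i$ at the point $(0,i\Delta)$, for $0\le i\le2k-1$. Let $\mu_+$ be $\mu_0$ together with the atoms of even index, and let $\mu_-$ be $\mu_0$ together with those of odd index. Both scenes lie in $\mathcal S(s,k,\Delta)$, and their supports are at Hausdorff distance $\Delta$.

The matrix $\Sigma(\mu_+)-\Sigma(\mu_-)$ is a finite difference of $gg^{\rm H}$ of order $2k-1$. By Bernstein's inequality, its Frobenius norm is at most $\rho(2\pi L\Delta)^{2k-1}$.

For centred complex Gaussians with covariances $A_+,A_-\succeq\lambda_0I$, the symmetrized Kullback–Leibler divergence is
$$\mathrm{tr}\big(A_+^{-1}(A_--A_+)A_-^{-1}(A_--A_+)\big)\le\|A_+-A_-\|_F^2/\lambda_0^2 .$$
On the event above, the divergence between the two laws of $(y_1,\dots,y_R)$ is therefore at most
$$R\,\frac{(2\pi L\Delta)^{4k-2}}{\big(s/(8L)+\sigma^2/10\big)^2}\le C_k\frac R{R_*}.$$

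For $c_k$ small, Pinsker's inequality bounds their total variation distance by $1/4$. No estimate is at Hausdorff distance less than $\Delta/2$ from both supports. So for one of the two scenes, the error is at least $\Delta/2$ with probability at least $0.8\cdot\frac12\cdot\frac34>\frac14$. ∎

## References

1. M. Safari, S. Daei, F. Haddadi, Off-the-grid recovery of time and frequency shifts with multiple measurement vectors, arXiv:1910.13821.
2. R. Heckel, V. I. Morgenshtern, M. Soltanolkotabi, Super-resolution radar, *Inf. Inference* 5 (2016).
3. E. J. Candès, C. Fernandez-Granda, Towards a mathematical theory of super-resolution, *Comm. Pure Appl. Math.* 67 (2014).
4. F. Krahmer, S. Mendelson, H. Rauhut, Suprema of chaos processes and the restricted isometry property, *Comm. Pure Appl. Math.* 67 (2014).
5. P. Pal, P. P. Vaidyanathan, Pushing the limits of sparse support recovery using correlation information, *IEEE Trans. Signal Process.* 63 (2015).
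6. A. Fengler, S. Haghighatshoar, P. Jung, G. Caire, Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver, arXiv:1910.11266.
7. F. Jaensch, P. Jung, Robust recovery of sparse nonnegative weights from mixtures of positive-semidefinite matrices, arXiv:2003.12005.
8. O. Oktay, G. E. Pfander, P. Zheltov, Reconstruction and estimation of scattering functions of overspread radar targets, arXiv:1106.5346.
9. G. E. Pfander, P. Zheltov, Estimation of overspread scattering functions, arXiv:1405.2475.
10. V. I. Morgenshtern, E. J. Candès, Super-resolution of positive sources: the discrete setup, *SIAM J. Imaging Sci.* 9 (2016).
11. D. Batenkov, G. Goldman, Y. Yomdin, Super-resolution of near-colliding point sources, *Inf. Inference* 10 (2021).
12. P. Liu, H. Ammari, Super-resolution of positive near-colliding point sources, arXiv:2212.00536.
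13. D. Gross, Recovering low-rank matrices from few coefficients in any basis, *IEEE Trans. Inform. Theory* 57 (2011).
14. R. O. Schmidt, Multiple emitter location and signal parameter estimation, *IEEE Trans. Antennas Propag.* 34 (1986).
15. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
16. V. Komornik, P. Loreti, *Fourier Series in Control Theory*, Springer, 2005.
17. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).
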